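# Exact Bayes risk of one-bit matrix completion with Gaussian factors of growing rank

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous déterminons le risque bayésien asymptotique de la complétion de matrice binaire lorsque la matrice inconnue a des facteurs gaussiens de rang $r\to\infty$ et que le nombre d'observations est proportionnel au nombre de paramètres. La log-vraisemblance est supposée concave. La loi d'échantillonnage est quelconque, pourvu que ses marginales soient au plus de l'ordre des marginales uniformes et que chaque coefficient soit observé avec une probabilité tendant vers zéro. Le risque se calcule à l'aide d'un programme convexe explicite.

**Mots-clés.** Complétion de matrice, risque bayésien, rang croissant, transition de phase.

**Abstract.** We determine the asymptotic Bayes risk of one-bit matrix completion when the unknown matrix has Gaussian factors of rank $r\to\infty$ and the number of ratings is proportional to the number of parameters. The link is known and has a concave log-likelihood. The sampling distribution is arbitrary, provided that its marginals are at most of the uniform order and that each entry is observed with vanishing probability. For uniform sampling and comparable dimensions, this allows every growing rank that is sublinear in the dimension. The optimal Kullback-Leibler risk, the optimal classification error and the mutual information are given by an explicit convex program with one variable per row and per column. When the sampling density is bounded, we also obtain the sharp sample size at which prediction begins to beat a constant. The results are information-theoretic.

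**Keywords.** Matrix completion, Bayes risk, growing rank, phase transition.

## 1 Introduction

Consider a music service that records only whether a listener liked a track. If each user and each track is described by $r$ numbers, one expects to need a number of ratings per user proportional to $r$. How accurately can the other ratings then be predicted? How does the answer change when activity is unevenly spread over users and tracks?

One-bit matrix completion was introduced by Davenport *et al.* [4], and Cai and Zhou [3] treated non-uniform sampling. For an $m_1\times m_2$ matrix of rank $r$ with bounded entries, Salmon, Lafond, Klopp and Moulines [18] bound the Kullback-Leibler error of a nuclear-norm estimator under general sampling. With $d=m_1+m_2$ and $n$ ratings, their main term has order $rd\log(d)/n$. Even without the logarithm, a bound of this kind does not determine the risk when $n$ is proportional to $rd$.

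Exact answers are known in neighbouring Bayesian models. The papers [10, 14] treat fixed rank, and [7] allows inhomogeneous noise. The papers [1, 17] study growing rank under additive Gaussian noise. Mao, Wu and Xu [12] locate, up to constants, the recovery threshold of smooth geometric graphs. In these sublinear-rank models each observation carries a vanishing signal. Here each rating carries a signal of order one, so the whole link matters. This regime is understood when one factor is known [2].

When both factors are unknown and sampling is uniform, Kabashima *et al.* [8] derived a formula by the non-rigorous replica method. Maillard *et al.* [11] later argued that it is not exact when the rank is proportional to the dimension. To our knowledge, it has not been proved for one-bit completion in any regime of growing rank.

We prove this formula for Gaussian factors, concave log-likelihoods and comparable dimensions, in the whole range $1\ll r\ll d$. We also extend it to sampling distributions with no product or block structure and no lower bound on their entries. The risk is averaged over the factors, unlike the worst-case bounds above. We do not claim that it can be attained in polynomial time.

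The proof combines the area argument used by Deshpande and Montanari [5], a leave-out device related to that of [16], and Lindeberg's method in the spirit of [15]. When $r$ is close to $d$, the observation graph is far from a tree. The new step handles this difficulty: each approximately Gaussian estimate is replaced by an exactly Gaussian observation, at a negligible cost in information.

### 1.1 Notations

Rows are denoted by $i$ and columns by $j$. Their disjoint union $\mathcal V$ has $d$ elements, called vertices and denoted by $v,w$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\sigma,\infty}$ for the operator norm, $W_1$ for the Wasserstein distance and $I(\cdot\,;\cdot)$ for mutual information. The letter $G$ denotes a standard Gaussian variable or vector, and
$$\mathrm{kl}(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'} .$$

### 1.2 Model Specification

Let $u=(u_v)_{v\in\mathcal V}$ be independent $\mathcal N(0,\mathrm{Id}_r)$ vectors, and set
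$$X^*_{ij}=u_i\cdot u_j/\sqrt r .$$
We draw $n$ positions $\omega_1,\dots,\omega_n$ independently from a distribution $\Pi=(\pi_{ij})$, independently of $u$. We observe these positions and conditionally independent ratings $Y_t\in\{-1,1\}$ with
$$\mathbb P(Y_t=y\mid u,\omega_t)=f_y(X^*_{\omega_t}),\qquad f_1=f,\quad f_{-1}=1-f .$$

**Assumption 1.** The link $f:\mathbb R\to[0,1]$ is fixed and non-constant, and $f$ and $1-f$ are log-concave.

This condition makes the penalized likelihood of [18] a convex problem. It holds for the logistic link, the probit link and the noiseless link $\mathbb 1_{\{x>0\}}$, with any shift and scale.

For a test distribution $\Pi'=(\pi'_{ij})$, the Bayes risk is
$$\mathcal R_n(\Pi')=\inf_{\hat P}\ \mathbb E\sum_{i,j}\pi'_{ij}\,\mathrm{kl}\big(f(X^*_{ij}),\hat P_{ij}\big),$$
where the infimum is over all estimators. Likewise, $\mathcal E_n(\Pi')$ is the smallest probability of mispredicting a new rating whose position is drawn from $\Pi'$.

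## 2 Main results

We first introduce three functions of the link. Let $(Z_s)$ be a standard Brownian motion. For $0\le s<1$, put $P_s(y|z)=\mathbb E f_y(z+\sqrt{1-s}\,G)$ and
$$
K(s)=\mathbb E\,\mathrm{kl}\big(f(Z_1),P_s(1|Z_s)\big),\qquad
e(s)=\mathbb E\min_y P_s(y|Z_s),\qquad
J(s)=\mathbb E\sum_y\frac{P_s'(y|Z_s)^2}{P_s(y|Z_s)} .
$$
Here $P_s'$ is the derivative in $z$. These are the Kullback-Leibler risk, the classification error and the Fisher information when a fraction $s$ of the variance of an entry is known.

The dimensions, the sample size and $\Pi$ vary with $r$, subject to two conditions.

**Assumption 2.** There is a constant $\nu$ such that all row and column sums of $\Pi$ are at most $\nu/d$.

**Assumption 3.** As $r\to\infty$, the ratio $n/(rd)$ stays in a compact subset of $(0,\infty)$, and $n\max_{i,j}\pi_{ij}\to0$.

Assumption 2 forces $m_1$ and $m_2$ to be comparable. For uniform sampling, the last condition of Assumption 3 means $r=o(d)$.

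For $q\in[0,1)^{\mathcal V}$, define
$$\Phi(q)=\frac12\sum_v\big(-\log(1-q_v)-q_v\big)+\frac nr\sum_{i,j}\pi_{ij}K(q_iq_j).$$

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold. Then $\Phi$ is strictly convex in the variables $-\log(1-q_v^2)$ and has a unique minimizer $q$. The mutual information between $X^*$ and the observations is $r\Phi(q)+o(n)$. Moreover, if $\pi'_{ij}\le\mu\pi_{ij}$ for all $i,j$ and some constant $\mu$, then*
$$\mathcal R_n(\Pi')=\sum_{i,j}\pi'_{ij}K(q_iq_j)+o(1),\qquad 
\mathcal E_n(\Pi')=\sum_{i,j}\pi'_{ij}\,e(q_iq_j)+o(1).$$

One may always take $\Pi'=\Pi$. If $\pi_{ij}\ge1/(\mu m_1m_2)$, one may take $\Pi'$ uniform, which gives the loss of [18].

The best constant prediction has limiting risk $K(0)$. Our second result says when it can be beaten.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 3 hold, and let*
$$\rho=\frac nr\,J(0)\,\|\Pi\|_{\sigma,\infty},\qquad\text{where}\quad J(0)=\frac{(\mathbb E\,Gf(G))^2}{\mathbb Ef(G)\,(1-\mathbb Ef(G))}.$$
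*If $\limsup\rho\le1$, then $\mathcal R_n(\Pi)\to K(0)$. If $\liminf\rho>1$ and $\max\pi_{ij}=O(d^{-2})$, then $\limsup\mathcal R_n(\Pi)<K(0)$.*

For product sampling, $\|\Pi\|_{\sigma,\infty}$ is the product of the Euclidean norms of the two marginals. Unequal activity therefore lowers the threshold.

As an example, take uniform sampling with $m_1=m_2=m$, $n=\alpha rm$ and $1\ll r\ll m$. By symmetry all $q_v$ equal one number $q$. It is zero if $\alpha J(0)\le1$, and otherwise it is the unique root of
$$\alpha(1-q)J(q^2)=1 .$$
For noiseless signs, the threshold is $\pi r/2$ ratings per user, and the optimal fraction of mispredicted signs tends to $\arccos(q)/\pi$.

## 3 Proofs

We work in a slightly larger model. A sequence of nonnegative $m_1\times m_2$ matrices $A=(a_{ij})$ is *admissible* if its row and column sums are bounded by a constant $C_0$ and $r\max a_{ij}\to0$. We regard $A$ as a symmetric system of weights $a_{vw}$ on $\mathcal V$.

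For fixed $\varepsilon\ge0$, the data $D(A,\varepsilon)$ consist of independent $\mathrm{Poisson}(ra_{ij})$ numbers of ratings of the entries, together with
$$\xi_v=\sqrt\varepsilon\,u_v+G_v,\qquad v\in\mathcal V,$$
where the $G_v$ are independent. Put $\mathcal I(A,\varepsilon)=I(u;D(A,\varepsilon))/r$ and
$$\Phi_{A,\varepsilon}(q)=\frac12\sum_v\big(-\log(1-q_v)-q_v+\varepsilon(1-q_v)\big)+\sum_{i,j}a_{ij}K(q_iq_j).$$

We use two standard facts (see [9]). Suppose that a probability density is proportional to $e^{-|\theta|^2/2-V(\theta)}$, with $V$ convex and possibly infinite. Then, for every Lipschitz $g$,
$$\mathrm{Cov}(\theta)\preceq\mathrm{Id},\qquad 0\le\log\mathbb Ee^{g}-\mathbb Eg\le\mathrm{Lip}(g)^2/2.\tag{1}$$

### 3.1 The link and the potential

**Lemma 1.** *We have $K'=-J/2$. The function $J$ is nondecreasing, and $\tilde J(s):=(1-s)J(s)$ is nonincreasing. Both $K(s)$ and $\tilde J(s)$ tend to $0$ as $s\to1$.*

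*Each $P_s(y|\cdot)$ is log-concave. Uniformly for $s\le\bar s<1$, the functions $P_s'$, $P_s''$ and $(\log P_s)''$ are bounded, and*
$$-\log P_s(y|z)\le C(1+z^2).\tag{2}$$

*Proof.* Assumption 1 makes $f$ monotone, so each $f_y$ is bounded away from zero on a half-line. This gives (2). The bounds on $P_s'$ and $P_s''$ follow by differentiating the Gaussian kernel.

Let $h=-(1-s)(\log P_s)''$. Convolution preserves log-concavity, so $h\ge0$. Also, $1-h$ is the variance of $G$ tilted by $f_y(z+\sqrt{1-s}\,G)$, so $h\le1$.

The operator $\mathcal L=\partial_s+\frac12\partial_z^2$ annihilates $P=P_s(y|z)$. Hence
$$\mathcal L(-P\log P)=-\frac{P'^2}{2P},\qquad \mathcal L\Big(\frac{P'^2}P\Big)=\frac{Ph^2}{(1-s)^2}.$$
Up to an additive constant, $K(s)=-\mathbb E\sum_yP\log P$ evaluated at $Z_s$. Itô's formula gives $K'=-J/2$ and
$$0\le J'(s)=\frac{\mathbb E\sum_yPh^2}{(1-s)^2}\le\frac{\mathbb E\sum_yPh}{(1-s)^2}=\frac{J(s)}{1-s}.$$
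The last equality uses $\sum_yP''=0$. This proves both monotonicity claims.

Martingale convergence gives $K(s)\to0$. Finally, $\int_0^1\tilde J(s)(1-s)^{-1}ds=2K(0)<\infty$ forces $\tilde J(s)\to0$. ∎

In the next lemma, constants depend only on $f$, $C_0$ and an upper bound on $\varepsilon,\varepsilon'$.

**Lemma 2.** *(a) The function $\Phi_{A,\varepsilon}$ is strictly convex in the variables $-\log(1-q_v^2)$. Its unique minimizer satisfies $\max_v q_v\le\bar q$ for a constant $\bar q<1$, and*
$$\frac{q_v}{1-q_v}=\varepsilon+\sum_wa_{vw}\,q_wJ(q_vq_w).\tag{3}$$
*(b) Suppose that $|\varepsilon'-\varepsilon|\le\eta$ and $\sum_w|a'_{vw}-a_{vw}|\le\eta$ for all $v$. Then the minimizer $q'$ of $\Phi_{A',\varepsilon'}$ satisfies*
$$\sum_v|q_v-q'_v|\le C\eta^{1/3}d,\qquad 0\le\Phi_{A',\varepsilon'}(q)-\Phi_{A',\varepsilon'}(q')\le C\eta^{4/3}d .$$

*Proof.* For scalars $q,p\in(0,1)$, put $x=-\log(1-q^2)$, $y=-\log(1-p^2)$ and $\psi(x,y)=-\log(1-qp)$. Then
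$$\psi_{xx}=-\frac{p(1-q^2)\,[1-p^2+(q-p)^2]}{4q^3(1-qp)^2},\qquad 
\psi_{xy}=\frac{(1-q^2)(1-p^2)}{4qp(1-qp)^2},$$
and $\psi_{yy}$ is obtained by symmetry. Thus $\psi_{xx}\le0$ and $\psi_{xx}\psi_{yy}\ge\psi_{xy}^2$, so $\psi$ is concave.

As a function of $-\log(1-s)$, $K$ has derivative $-\tilde J/2$, so it is convex and nonincreasing. Hence $K(qp)$ is convex in $(x,y)$. The term $\varepsilon(1-q)$ is convex in $x$. The term $\frac12(-\log(1-q)-q)$ has second derivative $(1-q^2)/(8q)>0$ in $x$. This proves strict convexity.

A minimizer exists because the potential diverges when any $q_v\to1$. Its derivative in $q_v$ is half the difference of the two sides of (3). That derivative is nonpositive at $q_v=0$, so (3) holds on the boundary too. The largest coordinate $q_{\max}$ then satisfies
$$q_{\max}\le\varepsilon(1-q_{\max})+C_0\tilde J(q_{\max}^2),$$
which keeps it away from $1$.

For (b), the potential is strongly convex in $x$ on the region $q\in[0,\bar q]^{\mathcal V}$, and $|x_v-x_v'|\ge|q_v-q_v'|^2$. On this region, $\Phi_{A',\varepsilon'}-\Phi_{A,\varepsilon}$ is $C\eta$-Lipschitz in each $q_v$. Therefore
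$$0\le\Phi_{A',\varepsilon'}(q)-\Phi_{A',\varepsilon'}(q')\le\sum_v\big(C\eta|q_v-q_v'|-c|q_v-q'_v|^4\big).$$
Jensen's inequality gives the first claim, and maximizing each term gives the second. ∎

### 3.2 Estimating one vector

A *Gaussian pair of level* $q\in(0,1)$ is a pair $(u,x)$ of vectors in $\mathbb R^r$ with
$$x=q\,(u+G/\sqrt\lambda),\qquad\lambda=q/(1-q),$$
where $u$ and $G$ are independent and standard. Equivalently, $x\sim\mathcal N(0,q\,\mathrm{Id})$ and $u-x\sim\mathcal N(0,(1-q)\mathrm{Id})$ are independent. We call $\lambda$ the *precision*.

In this subsection $\varepsilon>0$, $\bar q<1$ and an integer $N$ are fixed. We are given:

- weights $a_w\ge0$ with $\sum_wa_w\le C_0$ and $r\max a_w\to0$;
- Gaussian pairs $(u_w,x_w)$ of levels $q_w\le\bar q$, split into at most $N$ groups.

Pairs in the same group are independent. Different groups may be arbitrarily dependent. Let $\mathcal G$ be the $\sigma$-field generated by all the pairs.

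Here $u$ denotes a single standard Gaussian vector, independent of $\mathcal G$. We observe the $x_w$, the vector $\xi=\sqrt\varepsilon u+G$, and $\mathrm{Poisson}(ra_w)$ ratings of $u\cdot u_w/\sqrt r$ for each $w$. Define
$$H(p)=p-(1-p)\Big(\varepsilon+\sum_wa_wq_wJ(pq_w)\Big),\qquad p\in[0,1].$$
By Lemma 1, $(1-p)J(pq_w)=\tilde J(pq_w)\frac{1-p}{1-pq_w}$ is nonincreasing in $p$. So $H$ has a unique zero $Q\in[\varepsilon/(1+\varepsilon),1)$, and
$$(p-Q)H(p)\ge(p-Q)^2.\tag{4}$$

We first study an *ideal model*. In it, each rating with index $w$ comes with a fresh observed vector $x\sim\mathcal N(0,q_w\mathrm{Id})$ and has law $P_{q_w}(\cdot\,|\,u\cdot x/\sqrt r)$. The next lemma is a heterogeneous version of a result of [2]. Log-concavity allows a short direct proof.

**Lemma 3.** *In the ideal model, the posterior mean $\bar u$ satisfies $|\bar u|^2/r-Q\to0$ and $\bar u\cdot u/r-Q\to0$ in $L^1$.*

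*Proof.* Write $\langle\cdot\rangle$ for the posterior average, and let $\theta,\theta'$ be independent posterior samples. Marginally $\theta$ is standard Gaussian, so $|\theta|^2/r\to1$. By (1), both $(\theta-\bar u)\cdot\bar u/r$ and $(\theta-\bar u)\cdot(\theta'-\bar u)/r$ tend to $0$ in $L^2$. With $\hat Q=\min(|\bar u|^2/r,1)$, it follows that
$$|\bar u|^2/r-\hat Q,\qquad \bar u\cdot u/r-\hat Q,\qquad |\theta-\bar u|^2/r-(1-\hat Q)$$
all tend to $0$ in $L^1$.

Index the ratings by $t$, with vectors $x_t$ and levels $q_t$. Integration by parts in the posterior gives
$$(1+\varepsilon)\bar u=\sqrt\varepsilon\,\xi+\frac1{\sqrt r}\sum_t\big\langle(\log P_{q_t})'(Y_t\,|\,\theta\cdot x_t/\sqrt r)\big\rangle\,x_t .$$
Take the scalar product with $(\hat Q-Q)u/r$ and then expectations. Since $\sqrt\varepsilon\,\xi\cdot u/r\to\varepsilon$, the Mecke formula for Poisson processes yields
$$\mathbb E(\hat Q-Q)\big((1+\varepsilon)\hat Q-\varepsilon\big)=\sum_wa_w\,\mathbb E\Big[(\hat Q_+-Q)\,\frac{u\cdot x}{\sqrt r}\,\big\langle(\log P_{q_w})'(Y|z)\big\rangle_+\Big]+o(1).\tag{5}$$
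Here $+$ means that one rating $(x,Y)$ of index $w$ has been added, and $z=\theta\cdot x/\sqrt r$.

Write $P_y=P_{q_w}(y|z)$. By (1), the posterior covariance satisfies $|\mathrm{Cov}(\theta,P_y)|^2\le\langle P_y\rangle$. Hence
$$\mathbb E|\bar u_+-\bar u|^2=\mathbb E\sum_y\frac{|\mathrm{Cov}(\theta,P_y)|^2}{\langle P_y\rangle}\le2,$$
so $\hat Q_+-\hat Q\to0$ in probability. The other two factors in (5) have bounded fourth moments, because $(\log P_{q_w})'$ grows at most linearly. We may therefore replace $\hat Q_+$ by $\hat Q$. Averaging over $u$ and $Y$, the expectation on the right of (5) becomes
$$\mathbb E\big[(\hat Q-Q)\,\Sigma\big]+o(1),\qquad \Sigma=\sum_y\frac{\langle zP_y\rangle\langle P'_y\rangle}{\langle P_y\rangle}.$$

Put $\bar z=\bar u\cdot x/\sqrt r$, $\sigma^2=q_w(1-\hat Q)$ and $s=q_w\hat Q$. As in [6], expanding the square and integrating over $x$ shows that
$$\mathbb E\big|\langle e^{\mathrm i\tau(z-\bar z)}\rangle-e^{-\tau^2\sigma^2/2}\big|^2\to0\qquad\text{for every }\tau .$$
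Since $\mathbb E\langle(z-\bar z)^2\rangle\le1$, the posterior law of $z$ approaches $\mathcal N(\bar z,\sigma^2)$ in $W_1$, in probability.

Under that Gaussian law, $\langle P_y\rangle$, $\langle P_y'\rangle$ and $\langle zP_y\rangle$ equal $P_s$, $P_s'$ and $\bar zP_s+\sigma^2P_s'$, evaluated at $(y|\bar z)$. Using (2), tightness of $\bar z$ and $\sum_yP_s'=0$, we get
$$\Sigma-\sigma^2\sum_y\frac{P_s'(y|\bar z)^2}{P_s(y|\bar z)}\to0$$
in probability. The convergence also holds in $L^1$. Indeed $P'^2\le2\|P''\|_\infty P$, so Cauchy-Schwarz gives $|\Sigma|\le C\langle z^2\rangle^{1/2}$.

Given the original data, $\bar z$ is a centered Gaussian with variance $q_w|\bar u|^2/r$, which differs from $s$ by $o(1)$ in probability. All these estimates are uniform in $w$. Thus (5) reads $\mathbb E(\hat Q-Q)H(\hat Q)\to0$, and (4) concludes. ∎

**Lemma 4.** *In the original model of this subsection, there are an estimator $\hat u$ and a standard Gaussian vector $G'$, independent of $(\mathcal G,u)$, such that*
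$$\mathbb E\big|\hat u-Qu-\sqrt{Q(1-Q)}\,G'\big|^2=o(r).$$
*The vector $G'$ is a function of the pairs, $u$, $\hat u$ and independent randomness.*

*Proof.* Let $\mathcal B$ be the ball of radius $2\sqrt r$. Define $\hat u$ as the mean of the density proportional to
$$\mathbb 1_{\mathcal B}(\theta)\,e^{-(1+\varepsilon)|\theta|^2/2+\sqrt\varepsilon\,\xi\cdot\theta}\prod_tP_{q_t}(Y_t\,|\,\theta\cdot x_t/\sqrt r),\tag{6}$$
where $(x_t,q_t)=(x_w,q_w)$ for a rating of index $w$. Let $\hat u^\circ$ be the same statistic in the ideal model.

*Step 1: the ideal law.* We have $\mathbb E|\hat u^\circ-\bar u|\le2\,\mathbb E\big[|u|\mathbb 1_{\{u\notin\mathcal B\}}\big]\to0$. Given $u$, the law of $\bar u$ is invariant under rotations fixing $u$, and so is $\mathcal N(Qu,Q(1-Q)\mathrm{Id})$. Couple the two by using the same direction in $u^\perp$. Lemma 3 gives
$$\mathbb E\,W_1\big(\mathrm{Law}(\hat u^\circ|u),\ \mathcal N(Qu,Q(1-Q)\mathrm{Id})\big)=o(\sqrt r).\tag{7}$$

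*Step 2: replacing the ratings.* Condition on $(\mathcal G,u)$. Fix an integer $k$ and a $1$-Lipschitz function $\Psi$. Let $\theta^1,\dots,\theta^k$ be independent samples from (6), and put $g=\sqrt r\,\Psi(k^{-1}\sum_l\theta^l)$. Now $\langle\cdot\rangle$ denotes their average. By (1),
$$\big|\log\langle e^g\rangle-\sqrt r\,\Psi(\hat u)\big|\le2r/\sqrt k,$$
and the same bound holds in the ideal model.

For a probability measure $\chi$ on $\mathcal B^k$, define
$$\ell_{w,y}(x,\chi)=\int\prod_{l\le k}P_{q_w}(y\,|\,\theta^l\cdot x/\sqrt r)\,d\chi,$$
$$\Gamma(\chi)=\sum_{w,y}a_w\,f_y\Big(\frac{u\cdot u_w}{\sqrt r}\Big)\log\ell_{w,y}(x_w,\chi),$$
$$\Gamma^\circ(\chi)=\sum_{w,y}a_w\,\mathbb E_x\Big[P_{q_w}\Big(y\,\Big|\,\frac{u\cdot x}{\sqrt r}\Big)\log\ell_{w,y}(x,\chi)\Big],$$
where $x\sim\mathcal N(0,q_w\mathrm{Id})$. Let $\zeta=\sup_\chi|\Gamma(\chi)-\Gamma^\circ(\chi)|$.

The quantity $\log\langle e^g\rangle$ is a difference of logarithms of two unnormalized integrals over $\mathcal B^k$. Given their number, the ratings are i.i.d. in each model. Replace them one at a time by ideal ratings.

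In either integral, everything except the rating being replaced defines a measure $\chi$ independent of that rating. So one replacement changes the expected logarithm by at most $\zeta/\sum_w a_w$. The mean number of ratings is $r\sum_w a_w$. Taking the supremum over $\Psi$ gives
$$W_1\big(\mathrm{Law}(\hat u|\mathcal G,u),\mathrm{Law}(\hat u^\circ|u)\big)\le\sqrt r\,\big(2\zeta+4/\sqrt k\big).\tag{8}$$

*Step 3: $\mathbb E\zeta\to0$ for fixed $k$.* Fix $u$ and write $z_w^l=\theta^l\cdot x_w/\sqrt r$. Let $c_w\in[0,1]$ be a function of $u_w$. Let $\varphi_w$ be uniformly bounded, uniformly Lipschitz functions of a fixed number $k'$ of variables. Then
$$\mathbb E\sup_{\mathcal B^{k'}}\Big|\sum_wa_w\big(c_w\varphi_w(z_w)-\mathbb E\,c_w\varphi_w(z_w)\big)\Big|\le C\Big(r\sum_wa_w^2\Big)^{1/2}\to0 .\tag{9}$$
To see this, treat each group separately, symmetrize, and subtract the value at $\theta=0$. Then apply the vector contraction inequality [13]. It states that, for $L_w$-Lipschitz functions $h_w$ and independent signs,
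$$\mathbb E\sup\sum_w\epsilon_wh_w(z_w)\le\sqrt2\,\mathbb E\sup\sum_{w,l}\epsilon_{wl}L_wz_w^l .$$
With $L_w=Ca_w$, the right side is at most $C'k'\,\mathbb E|\sum_w\epsilon_wa_wx_w|$. This gives (9).

Bernstein's inequality on a $1/4$-net of the sphere, applied group by group, also gives
$$\mathbb E\Big\|\sum_wa_w(x_wx_w^\top-q_w\mathrm{Id})\Big\|_{\sigma,\infty}\le C\Big(r\sum_w a_w^2\Big)^{1/2}+Cr\max_w a_w\to0 .$$
Write $(z^2-R)_+=z^2-\min(z^2,R)$ and apply (9) to the second term. For fixed $R$ we obtain
$$\mathbb E\sup_{\mathcal B}\sum_wa_w(z_w^2-R)_+\le C_0\,\mathbb E(4G^2-R)_++o(1).\tag{10}$$

Choose a polynomial $p$ within $\delta$ of $\log(\cdot+\delta)$ on $[0,1]$. Since $\ell\mapsto\log(1+\delta/\ell)$ is convex, Jensen's inequality and (2) give
$$|\log\ell_{w,y}-p(\ell_{w,y})|\le\delta+\delta e^{Ck(1+R)}+C\int\sum_{l\le k}\big((z^l_w)^2-R\big)_+\,d\chi .$$
Each power of $\ell_{w,y}$ is an integral, against a power of $\chi$, of a function covered by (9). Let $r\to\infty$, then $\delta\to0$, then $R\to\infty$. By (9) and (10),
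$$\mathbb E\sup_\chi\big|\Gamma(\chi)-\mathbb E[\Gamma(\chi)|u]\big|\to0 .$$

Finally, $\mathbb E[f_y(u\cdot u_w/\sqrt r)|u,x_w]$ differs from $P_{q_w}(y|u\cdot x_w/\sqrt r)$ by at most the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(0,|u|^2/r)$. By (2) and Jensen's inequality, $\mathbb E_x|\log\ell_{w,y}|\le C$ uniformly in $\chi$. Hence $\mathbb E\zeta\to0$.

*Step 4: coupling.* Combine (7) and (8), and let $k\to\infty$ after $r$. A measurable choice of optimal couplings given $(\mathcal G,u)$ [19, Corollary 5.22] provides $G'$, with an error $o(\sqrt r)$ in $L^1$. The fourth moment of this error is $O(r^2)$, so its second moment is $o(r)$. ∎

Lemma 4 holds for arbitrary sequences of weights and levels. Its error term is therefore uniform over the vertices to which we now apply it.

### 3.3 Gaussian observations at negligible cost

**Proposition 1.** *Let $A$ and $B$ be admissible, and fix $\varepsilon,\eta>0$. Let $D=D(A,\varepsilon)$ and let $q$ minimize $\Phi_{A,\varepsilon}$. From $(u,D)$ and independent randomness, one can construct a variable $M$ with*
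$$I(u;M\mid D)=o(rd),$$
*and functions $x_v$, $\tilde P_{ij}$ of $M$, such that each of the following sums is at most $\eta d$ for large $r$:*
$$\sum_v\big|r^{-1}\mathbb E|u_v-x_v|^2-(1-q_v)\big|,$$
$$\sum_{i,j}b_{ij}\big|\mathbb E\,\mathrm{kl}(f(X^*_{ij}),\tilde P_{ij})-K(q_iq_j)\big|,\qquad
\sum_{i,j}b_{ij}\big|\mathbb E\min(\tilde P_{ij},1-\tilde P_{ij})-e(q_iq_j)\big| .$$

*Proof.* Let $C_0$ bound the row and column sums of $A+B$. Put $\lambda_v=q_v/(1-q_v)$. By Lemma 2, $\varepsilon\le\lambda_v\le\Lambda$ for a constant $\Lambda$.

*Step 1: a finite sequence of precisions.* Fix a small $\beta\in(0,1/2)$ and put $\kappa=\beta\varepsilon/(4\Lambda)$. Let $T$ be the first integer with $T\kappa>1-\beta$, and let $q_v^{(t)}$ be the level of precision $t\kappa\lambda_v$. We have
$$q_wJ(q_vq_w)=\lambda_w\,\tilde J(q_vq_w)\,\frac{1+\lambda_v}{1+\lambda_v+\lambda_w}.$$
The last two factors do not decrease when all precisions are multiplied by a number in $(0,1]$. So (3) gives, for $t<T$,
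$$\varepsilon+\sum_wa_{vw}\,q^{(t)}_wJ(q^{(t)}_vq^{(t)}_w)\ge\varepsilon+t\kappa(\lambda_v-\varepsilon)\ge t\kappa\lambda_v+\beta\varepsilon .\tag{11}$$

*Step 2: folds.* Fix an integer $N>T$ with $2TC_0J(\bar q^2)/N\le\beta\varepsilon/2$ and $2C_0/N\le\beta$. Split $\mathcal V$ into $N$ folds. Call a vertex *good* if its $(A+B)$-weight to every fold is at most $2C_0/N$.

If the vertices are assigned independently and uniformly, each such weight has mean at most $C_0/N$ and variance $o(1)$. We may thus fix a partition with only $o(d)$ bad vertices.

*Step 3: recursion.* Let $1\le t\le T$, and let $S$ be a union of folds omitting at most $T-t$ of them. We construct vectors $(x_v^{t,S})_{v\in S}$ with two properties:

- They depend only on $(u_v,\xi_v)_{v\in S}$, the ratings inside $S$, and fresh randomness.
- Within each fold, the $(u_v,x_v^{t,S})$ are independent Gaussian pairs of levels $q^{(t)}_v$.

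For $t=1$, add independent noise to $\xi_v$ and rescale. This is possible because $\kappa\lambda_v<\varepsilon$.

To construct level $t+1$ on a fold $F\subset S$, first construct level $t$ on $S\setminus F$. The resulting pairs are independent of the $u_v$, $v\in F$. They are also independent of the sampling and noise variables attached to $F$.

For a good $v\in F$, apply Lemma 4 to these pairs, to $\xi_v$, and to the ratings between $v$ and $S\setminus F$. The omitted folds remove at most $\beta\varepsilon/2$ from the left side of (11). What remains is at least $(t+2)\kappa\lambda_v$. Since $J$ is nondecreasing, $H(q_v^{(t+2)})\le0$. By (4), the zero $Q$ has precision $\lambda_Q\ge(t+2)\kappa\lambda_v$.

With a fresh $G''_v$, set
$$x_v^{t+1,S}=q_v^{(t+1)}\Big(u_v+\frac{G'_v}{\sqrt{\lambda_Q}}+\sigma_vG''_v\Big),\qquad \sigma_v^2=\frac1{(t+1)\kappa\lambda_v}-\frac1{\lambda_Q}\ge\frac\kappa\Lambda .\tag{12}$$
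For a bad $v$, draw a Gaussian pair of the required level directly from $u_v$.

Given the pairs on $S\setminus F$, these constructions are independent over $v\in F$, and each has exactly the required law. The new pairs on $F$ are therefore mutually independent, and independent of the pairs on $S\setminus F$. This completes the recursion.

*Step 4: information cost.* Let $M$ consist of all vectors produced while constructing level $T$ on $\mathcal V$. There are $O(d)$ of them. Apply the chain rule to $I(u;M|D)$ in the order of construction. We use the fact that observing $W+\sigma G$ gives at most $\mathbb E|W|^2/(2\sigma^2)$ information about $W$.

Vectors of level $1$ cost nothing. In (12), the estimator $\hat u_v$ is a function of $D$ and earlier vectors. After subtracting $\hat u_v/Q$, the cost is at most
$$\frac1{2\sigma_v^2}\,\mathbb E\Big|u_v+\frac{G_v'}{\sqrt{\lambda_Q}}-\frac{\hat u_v}Q\Big|^2=o(r).$$
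Each of the $o(d)$ vectors attached to bad vertices costs at most $\Lambda r/2$. Hence $I(u;M|D)=o(rd)$.

*Step 5: prediction.* Put $x_v=x_v^{T,\mathcal V}$. Then $\mathbb E|u_v-x_v|^2=r(1-q_v^{(T)})$.

If $i$ lies in a fold $F$ and $j\notin F$, let $x'_j$ be the vector of level $T-1$ on $\mathcal V\setminus F$ used to construct $x_i$. Set
$$\tilde P_{ij}=P_s\big(1\,\big|\,x_i\cdot x'_j/\sqrt r\big),\qquad s=q_i^{(T)}q_j^{(T-1)} .$$
The pairs $(u_i,x_i)$ and $(u_j,x_j')$ are independent. Given the first pair, $(X^*_{ij},x_i\cdot x'_j/\sqrt r)$ is a centered Gaussian vector. Its covariance approaches that of $(Z_1,Z_s)$, which is uniformly nondegenerate. By (2), the two expectations involving $\tilde P_{ij}$ in the statement equal $K(s)+o(1)$ and $e(s)+o(1)$, uniformly.

If $i$ and $j$ lie in the same fold, put $\tilde P_{ij}=1/2$. These entries have total $B$-weight at most $\beta d+o(d)$.

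Finally, $q_v^{(T)}$ and $q_v^{(T-1)}$ are within $2\beta$ of $q_v$, and $K$ and $e$ are uniformly continuous on $[0,\bar q^2]$. Taking $\beta$ small enough proves the proposition. ∎

### 3.4 Proof of Theorem 1

The convexity statement is Lemma 2(a). Put
$$\Delta(A,\varepsilon)=\mathcal I(A,\varepsilon)-\min\Phi_{A,\varepsilon}.$$

*Step 1: $\Delta$ is asymptotically nonincreasing.* Let $\varepsilon>0$ and $\delta\ge0$. Observing $D(A+B,\varepsilon+\delta)$ is equivalent to observing $D=D(A,\varepsilon)$ and a conditionally independent $D'=D(B,\delta)$. With $M$ from Proposition 1,
$$I(u;D'|D)\le I(u;M|D)+I(u;D'|D,M).\tag{13}$$
The last term is at most the expected Kullback-Leibler divergence from the law of $D'$ given $u$ to any law chosen using $M$. Choose the law with rating probabilities $\tilde P_{ij}$ and Gaussian means $\sqrt\delta\,x_v$. Since $\eta$ is arbitrary,
$$\mathcal I(A+B,\varepsilon+\delta)-\mathcal I(A,\varepsilon)\le\sum_{i,j}b_{ij}K(q_iq_j)+\frac\delta2\sum_v(1-q_v)+o(d).$$
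The right side equals $\Phi_{A+B,\varepsilon+\delta}(q)-\Phi_{A,\varepsilon}(q)+o(d)$.

Now divide the increment $(B,\delta)$ into $L$ equal steps and apply this inequality to each. By Lemma 2(b), each step increases $\Delta$ by at most $CL^{-4/3}d+o(d)$. Letting $L\to\infty$ after $r$, we obtain
$$\Delta(A+B,\varepsilon+\delta)\le\Delta(A,\varepsilon)+o(d).\tag{14}$$

*Step 2: the two endpoints.* We have $\mathcal I(0,\varepsilon)=\frac d2\log(1+\varepsilon)=\min\Phi_{0,\varepsilon}$. So (14) gives $\Delta(A,\varepsilon)\le o(d)$.

For $\varepsilon'>\varepsilon$, we have $\mathcal I(A,\varepsilon')\ge\frac d2\log(1+\varepsilon')$. Evaluating the potential at the constant vector $p=\varepsilon'/(1+\varepsilon')$ gives
$$\Delta(A,\varepsilon')\ge-C_0\,d\,K(p^2).$$
Use (14) and let $\varepsilon'\to\infty$. Since $K(p^2)\to0$,
$$\Delta(A,\varepsilon)=o(d).\tag{15}$$
This extends to $\varepsilon=0$, because both terms of $\Delta$ change by at most $\varepsilon d/2$ between $0$ and $\varepsilon$.

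From now on $A=n\Pi/r$, $B=n\Pi'/r$, and $q$ minimizes $\Phi=\Phi_{A,0}$. Both matrices are admissible. Replacing a $\mathrm{Poisson}(n)$ sample size by $n$ changes the information by at most $\sqrt n\log2$. Thus (15) proves the formula for the mutual information.

*Step 3: the Kullback-Leibler risk.* Let $\bar K=\sum\pi'_{ij}K(q_iq_j)$ and fix a small $\delta>0$. Let $D'$ be a sample of $\mathrm{Poisson}(\delta n)$ ratings from $\Pi'$. Let $D=D(A',\varepsilon')$, where $(A',\varepsilon')$ is within $O(\delta)$ of $(A,0)$ in the sense of Lemma 2(b). That lemma and (15) give
$$I(u;D'|D)=\delta n\big(\bar K+O(\delta^{1/3})+o(1)\big).\tag{16}$$

The Bayes risk for $\Pi'$ equals the information about $u$ carried by one further rating from $\Pi'$. It is nonincreasing as data are added. By the chain rule, $I(u;D'|D)/(\delta n)$ therefore lies between the Bayes risks given $(D,D')$ and given $D$.

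For the upper bound, take $A'=(1-\delta^2)A-\delta B$ and $\varepsilon'=0$. This matrix is nonnegative for small $\delta$. The union of $D$ and $D'$ is a Poisson sample from $\Pi$, of size at most $n$ with probability tending to one. Bayes risks are at most $\log2$, so
$$\mathcal R_n(\Pi')\le\bar K+O(\delta^{1/3})+o(1).$$

For the lower bound, take $A'=(1+\delta^2)A$ and $\varepsilon'=\delta^2$. Construct $M$ by Proposition 1 with $\eta=\delta$. If $D$ has fewer than $n$ ratings, append to $M$ enough new ratings from $\Pi$ to reach $n$. This costs $o(n)$ information.

Let $P^\sharp$ be the Bayes predictor given $(D,M)$, and let $\mathcal R^\sharp$ be its risk. By (13) and (16),
$$\mathcal R_n(\Pi')\ge\mathcal R^\sharp\ge\frac{I(u;D'|D,M)}{\delta n}\ge\bar K-O(\delta^{1/3})-o(1).$$
Letting $\delta\to0$ proves the formula for $\mathcal R_n$.

*Step 4: classification.* Let $\bar P$ be the Bayes predictor from $n$ ratings. Then
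$$\mathcal E_n(\Pi')=\mathbb E\sum\pi'_{ij}\min(\bar P_{ij},1-\bar P_{ij}).$$
Both $\bar P$ and $\tilde P$ are functions of $(D,M)$. Both have risk at most $\mathcal R^\sharp+O(\delta^{1/3})+o(1)$. For $\tilde P$, this follows from Proposition 1, Lemma 2(b) and the fact that $\Pi'$ has marginals $O(1/d)$.

For any predictor $\hat P$ based on $(D,M)$, the excess risk over $\mathcal R^\sharp$ equals $\mathbb E\sum\pi'_{ij}\mathrm{kl}(P^\sharp_{ij},\hat P_{ij})$. Pinsker's inequality then gives
$$\mathbb E\sum\pi'_{ij}|\bar P_{ij}-\tilde P_{ij}|=O(\delta^{1/6})+o(1).$$
Apply the last estimate of Proposition 1, Lemma 2(b) and the uniform continuity of $e$, and let $\delta\to0$. ∎

### 3.5 Proof of Theorem 2

Keep $A=n\Pi/r$, so that $\rho=J(0)\|A\|_{\sigma,\infty}$. By Lemma 1,
$$\frac{J(0)}2\,s\le K(0)-K(s)\le-\frac{J(0)}2\log(1-s).\tag{17}$$

Expand the logarithm in (17) and use $\sum_{i,j} a_{ij}q_i^kq_j^k\le\frac12\|A\|_{\sigma,\infty}\sum_vq_v^{2k}$. At the minimizer $q$,
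$$0\ge\Phi(q)-\Phi(0)\ge\sum_v\Big(\frac{\operatorname{artanh}q_v-q_v}2+\frac{\rho-1}4\log(1-q_v^2)\Big).$$
Suppose that $\limsup\rho\le1$. Since $q_v\le\bar q$ and $\operatorname{artanh}q_v-q_v\ge q_v^3/3$, we get $\sum_vq_v^3=o(d)$. Assumption 2 and Theorem 1 then give $\mathcal R_n(\Pi)\to K(0)$.

Now suppose that $\liminf\rho>1$ and $\max\pi_{ij}=O(d^{-2})$. Let $p\in\mathbb R^{\mathcal V}$ be the concatenation of nonnegative unit left and right leading singular vectors of $A$. The entries of $A$ are $O(1/d)$ and its norm is bounded below. The singular vector equations thus give $\max_v p_v=O(d^{-1/2})$.

For a small fixed $\tau>0$ and large $r$, the left inequality in (17) yields
$$\Phi(q)-\Phi(0)\le\Phi(\tau\sqrt d\,p)-\Phi(0)\le\frac{\tau^2d}2(1-\rho)+C\tau^3d\le-cd .$$
The first sum in $\Phi$ is nonnegative. Therefore
$$\sum_{i,j}\pi_{ij}\big(K(0)-K(q_iq_j)\big)\ge c\,rd/n,$$
which is bounded away from zero. Theorem 1 concludes the proof. ∎

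## Références

[1] J. Barbier, J. Ko, and A. A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189, 2024.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA*, 116(12):5451–5460, 2019.

[3] T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *J. Mach. Learn. Res.*, 14:3619–3647, 2013.

[4] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 3(3):189–223, 2014.

[5] Y. Deshpande and A. Montanari. Information-theoretically optimal sparse PCA. In *IEEE Int. Symp. Inf. Theory*, 2014.

[6] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12(3):793–815, 1984.

[7] A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

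[8] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, and L. Zdeborová. Phase transitions and sample complexity in Bayes-optimal matrix factorization. *IEEE Trans. Inform. Theory*, 62(7):4228–4265, 2016.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[10] M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 173:859–929, 2019.

[11] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 083301, 2022.

[12] C. Mao, Y. Wu, and J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998, 2026.

[13] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

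[14] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

[15] A. Montanari and B. Saeed. Universality of empirical risk minimization. In *Conference on Learning Theory*, 2022.

[16] E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 26(4):2211–2256, 2016.

[17] F. Pourkamali, J. Barbier, and N. Macris. Matrix inference in growing rank regimes. *IEEE Trans. Inform. Theory*, 2024.

[18] J. Salmon, J. Lafond, O. Klopp, and É. Moulines. Adaptive one-bit matrix completion.

[19] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
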